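# Degree saturation in power series expansion neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A power series expansion neural network (PSENet) has a trainable expansion of degree $n$ in each neuron. It was proposed so that accuracy could be gained by raising $n$ at fixed width and depth. We determine how much can be gained. For analytic functions of $d\ge2$ variables, any fixed depth $L\ge2$, large width $W$ and degree $n\ge W^{2/(d-1)}$, the best worst-case uniform error is
$$\exp\Big(-\Theta\big(W^{2/d}+W^{1/(d-1)}\log n\big)\Big).$$
Thus a fixed architecture converges only algebraically in its degree, with order $\Theta(W^{1/(d-1)})$. We also obtain the sharp rate for Kolmogorov's superposition formula with polynomial inner and outer functions. Depth behaves differently: at a sufficiently large fixed width, the order lies between $cL^{1-\eta}$ and $CL^{d/(d-1)}$, for any prescribed $\eta>0$.

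## Highlights

- No fixed architecture with polynomial or spline activations is spectrally accurate on the analytic functions of two or more variables.
- Matching bounds give the joint rate in width and degree at every fixed depth $L\ge2$.
- Order $\rho$ requires $\Theta(\rho^{d-1})$ neurons at bounded depth, while $O(\rho^{1+\eta})$ neurons suffice in a deep network.

## 1. Introduction

Neural networks are now a common approximation tool in scientific computing, where the targets are often analytic and high accuracy is needed. Exponential rates are known for such targets when the network is allowed to grow [5, 11, 16]. Another approach keeps the network small and enriches its activation functions. Chen, Hao and He [3] introduced PSENet for this purpose, with the degree of a trainable expansion taking the place of width and depth. They left the analysis of the optimal degree open. Kolmogorov–Arnold networks (KANs) [12] follow the same idea with splines.

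The existing theory does not tell us how well this approach works. The exponential rates in [3] use a number of neurons that grows with the degree. The fixed-shape rate in [12] assumes that the target is already a smooth superposition of that shape, and the rates in [21] let the depth grow. Kolmogorov's theorem [10] implies that a fixed architecture with two hidden layers is dense once its activations are sufficiently rich; see also [15]. Hilbert [7], Ostrowski [17] and Vitushkin [20] found obstructions to *exact* representation by regular superpositions. Lower bounds based on VC dimension [1, 8] count parameters. A fixed PSENet has $O(n)$ parameters, so such bounds leave room for errors of roughly $\exp(-cn^{1/d})$, the rate of a spectral method.

In this paper we show that the true rate is algebraic in $n$, and we find its order. The main result is the joint rate in width and degree (Theorem 3.3). The lower bound holds for arbitrary weights and for free-knot spline activations (Theorem 3.2). Saturation occurs for a generic analytic function and for an explicit one (Theorem 3.4). Finally, we show that depth raises the order almost linearly in every dimension (Theorem 4.1). The bounds in width and degree match up to constants in the exponent, while a factor $L^{1/(d-1)+\eta}$ remains between the bounds in depth.

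## 2. The formulation of PSENet and of the approximation problem

Let $d\ge2$ and $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm on $\Omega$. Following [3], a PSENet with $L$ hidden layers and degree $n$ is
$$v(x)=A_{L+1}h_L+b_{L+1},\qquad h_i=\sum_{j=0}^n\alpha_{i,j}\odot\sigma^j(A_ih_{i-1}+b_i),\qquad h_0=x,$$
where $\sigma^0(t)=t$ and $\sigma^j(t)=\max\{0,t\}^j$ for $j\ge1$. We always assume $n\ge2$. We write $V^n_{W,L}$ for the scalar-valued PSENets whose hidden layers have width at most $W$.

A neuron can copy its input, so $V^n_{W,L}\subset V^n_{W,L+1}$. It can also apply any polynomial of degree at most $n$ on a bounded interval: its bias makes the argument positive, and the constant term goes into the next bias. In particular, the Kolmogorov sums
$$\mathcal K^n_m=\Big\{\sum_{i=1}^m g_i\Big(\sum_{j=1}^d\phi_{ij}(x_j)\Big):\ g_i,\phi_{ij}\text{ polynomials of degree}\le n\Big\}$$
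satisfy $\mathcal K_m^n\subset V^n_{dm,2}$ on $\Omega$.

Fix $0<\tau<1$. Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on
$$\{z\in\mathbb C^d:\operatorname{dist}(z_j,[0,1])<\tau\text{ for all }j\}$$
that are real on $\Omega$, and let $\mathcal A$ be its unit ball. For a class $V$, put
$$E(f,V)=\inf_{v\in V}\|f-v\|,\qquad E(V)=\sup_{f\in\mathcal A}E(f,V).$$
Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\tau$.

We use Jackson's theorems [4] and the following classical facts.

- **Bernstein's theorem** ([4], applied in each variable). Every $f\in\mathcal A$ is within $Ce^{-cN}$ of a polynomial of degree less than $N$ in each variable. The same holds in any fixed norm $C^s(\Omega)$, with constants depending on $s$.
- **Markov's inequality** [4]. If $p$ has degree at most $N$ in each variable and $B$ is a cube of side $\delta$, then $\max_B|\partial^\beta p|\le(2N^2/\delta)^{|\beta|}\max_B|p|$.
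- **Warren's theorem** [22]. If $T\ge S$, then $T$ real polynomials of degree at most $D$ in $S$ variables realize at most $(4eDT/S)^S$ sign vectors in $\{\pm1\}^T$. Applying this to $p\pm\epsilon$ gives the bound $(8eDT/S)^S$ when zero signs are allowed.

Our constructions rely on two elementary lemmas.

**Lemma 2.1.** *Let $g,G$ be polynomials with $G^{(k)}=g$. Then, uniformly for bounded $t,a_1,\dots,a_k$,*
$$g(t)\,a_1\cdots a_k=\lim_{\epsilon\to0}\epsilon^{-k}\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,G\Big(t+\epsilon\sum_{j\in S}a_j\Big).$$

*Proof.* The expression under the limit equals $a_1\cdots a_k\int_{[0,1]^k}g(t+\epsilon\,a\cdot u)\,du$. ∎

**Lemma 2.2.** *Let $\varphi$ be piecewise polynomial on an interval $I$ of length $\ell$, with knots $t_1<\dots<t_J$. Suppose its pieces $p_0,\dots,p_J$ have degree at most $r$ and are bounded by $B\ge1$ on all of $I$. For $0<h\le\ell/2$ and $0<\epsilon<1$ there is a polynomial $\tilde\varphi$ of degree at most*
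$$r+C\frac{\ell}{h}\log\frac{(J+1)B\ell}{h\epsilon}$$
*with the following properties. For each $t\in I$, the value $\tilde\varphi(t)$ is a convex combination of the $p_j(t)$. If $t$ has distance at least $h$ from all knots, then $|\tilde\varphi(t)-\varphi(t)|\le\epsilon$.*

*Proof.* Let $\gamma=h/\ell$ and let $T_k$ be the Chebyshev polynomial. The kernel $T_k(1+\gamma^2-u^2)^2$ is at most $1$ for $\gamma\le|u|\le1$, and at least $(1+\gamma)^{2k}/4$ for $|u|\le\gamma/2$. Let $H$ be its primitive, normalized by $H(-1)=0$ and $H(1)=1$. Then $H$ is nondecreasing, and for $\gamma\le|u|\le1$ it is within $4\gamma^{-1}(1+\gamma)^{-2k}$ of the unit step. Take
$$\tilde\varphi(t)=p_0(t)+\sum_{j=1}^JH\big((t-t_j)/\ell\big)\big(p_j(t)-p_{j-1}(t)\big),$$
with the least $k$ for which $8JB\gamma^{-1}(1+\gamma)^{-2k}\le\epsilon$. ∎

## 3. Approximation properties of PSENet with increasing degree

### 3.1. Two-hidden-layer PSENet

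Retrieving Taylor coefficients from a cell index is a familiar device for deep networks [13], and the scalar cell index goes back to [10]. Here one outer polynomial stores a whole one-variable slice of every local expansion. An expansion with $r^d$ coefficients then costs only $O(r^{d-1})$ neurons.

**Lemma 3.1.** *Let $K\ge2$ and $r\ge1$ be integers. For $i\in\{0,\dots,K-1\}^d$, let*
$$q_i(\xi)=\sum_{\beta\in\{0,\dots,r-1\}^d}c_{i,\beta}\,\xi^\beta,\qquad|c_{i,\beta}|\le1.$$
*Suppose that $|f(x)-q_i(Kx-i)|\le\epsilon$ whenever $x\in\Omega$ and $Kx-i\in[-\frac14,\frac54]^d$. Then*
$$E(f,\mathcal K^n_m)\le\epsilon+K^{-r}\qquad\text{for }m\ge4^dr^{d-1},\quad n\ge CK^dr\log K.$$

*Proof.* Put $\epsilon_1=K^{-C_1r}$, where $C_1$ is chosen at the end. The constants in the bounds $K^{Cr}$ below do not depend on $C_1$.

*Inner functions.* For $0\le i<K$, let $I_i=[0,1]\cap[(i-\frac14)/K,(i+\frac54)/K]$. For $e\in\{0,1\}$, let $i_e(u)$ be the index $i\equiv e\pmod2$ whose center $(i+\frac12)/K$ is nearest to $u$. The jumps of $i_e$ have distance at least $1/(4K)$ from every $I_i$ with $i\equiv e$.

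Apply Lemma 2.2 on $[0,1]$, with $h=1/(4K)$ and tolerance $\epsilon_1$, to
$$i_e(u),\qquad(Ku-i_e(u))^b\quad(0\le b\le r),\qquad\mathbf 1_{\bigcup_{i\text{ even}}[i/K,(i+1)/K]}(u).$$
Call the resulting polynomials $\iota_e$, $\xi_{e,b}$ and $\chi_0$, and put $\chi_1=1-\chi_0$. Their degrees are $O(Kr\log K)$. On $[0,1]$ we have
$$0\le\iota_e\le K-1,\qquad|\xi_{e,b}|\le K^b,\qquad0\le\chi_e\le1.$$
Moreover, $\chi_e\le\epsilon_1$ outside $\bigcup_{i\equiv e}I_i$.

*Outer functions.* Write $\langle i\rangle=\sum_jK^{j-1}i_j$ and $\beta=(\beta_1,\beta')$. For each $\beta'$, consider the piecewise polynomial on $[-2K^d,2K^d]$ that equals
$$\sum_{\beta_1<r}c_{i,(\beta_1,\beta')}\big(8(t-\langle i\rangle)\big)^{\beta_1}\qquad\text{for }|t-\langle i\rangle|<\tfrac12,$$
with the first and last pieces extended to the endpoints. Each piece is bounded by $K^{Cr}$ on the whole interval. Lemma 2.2, with $h=\frac14$ and tolerance $\epsilon_1$, gives a polynomial $g_{\beta'}$ of degree $O(K^dr\log K)$.

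*Assembly.* For $e\in\{0,1\}^d$, define
$$t_e(x)=\sum_{j=1}^dK^{j-1}\iota_{e_j}(x_j)+\tfrac18\xi_{e_1,1}(x_1),\qquad v_e(x)=\sum_{\beta'}g_{\beta'}(t_e(x))\prod_{j=2}^d\xi_{e_j,\beta_j}(x_j),$$
and let
$$v(x)=\sum_e v_e(x)\prod_{j=1}^d\chi_{e_j}(x_j).$$
Since $|t_e|\le2K^d$, we have $\|v_e\|\le K^{Cr}$.

Suppose that each $x_j$ lies in some $I_{i_j}$ with $i_j\equiv e_j$. Then $8(t_e-\langle i\rangle)$ is within $CK^d\epsilon_1$ of $Kx_1-i_1$. For large $C_1$ this gives $|t_e-\langle i\rangle|\le\frac14$, and hence
$$|v_e(x)-q_i(Kx-i)|\le K^{Cr}\epsilon_1.$$
For any other $e$, the weight $\prod_j\chi_{e_j}(x_j)$ is at most $\epsilon_1$. The weights are nonnegative and sum to one, and $\|f\|\le\epsilon+K^{Cr}$. Therefore $\|f-v\|\le\epsilon+K^{Cr}\epsilon_1\le\epsilon+K^{-r}$ when $C_1$ is large.

Finally, $v$ is a sum of $2^dr^{d-1}$ terms of the form $g(t_e(x))\prod_{j=1}^da_j(x_j)$. By Lemma 2.1, each of them is a uniform limit of Kolmogorov sums with $2^d$ terms and the stated degree. ∎

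**Theorem 3.1.** *There are constants $m_0,W_0$ such that*
$$E(\mathcal K_m^n)\le\exp\big(-cm^{1/(d-1)}\log n\big)\qquad(m\ge m_0,\ n\ge m^{2/(d-1)}),\tag{1}$$
$$E(V^n_{W,2})\le\exp\big(-cW^{2/d}\big)\qquad(W\ge W_0,\ n\ge W^{2/d}).\tag{2}$$

*Proof.* For (1), take $r=\lfloor(m/4^d)^{1/(d-1)}\rfloor\le\sqrt n$ and $K=\lfloor n^{1/(4d)}\rfloor$. If $m_0$ is large, then $K$ is large and $CK^dr\log K\le n$.

Let $q_i$ be the Taylor expansion of $f((i+\xi)/K)$, truncated below degree $r$ in each variable. Cauchy's estimates give $|c_{i,\beta}|\le(\tau K)^{-|\beta|}\le1$ and a remainder of at most $d2^d(5/(4\tau K))^r$. By Lemma 3.1 the error is at most $K^{-r/2}$, which proves (1).

For (2) we use the splitting of Paterson and Stockmeyer [18]. Let $k\ge d+1$. A polynomial of degree less than $k^2$ in each variable can be written as
$$\sum_{a\in\{0,\dots,k-1\}^d}x_1^{ka_1}\cdots x_d^{ka_d}\,w_a(x),$$
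where each $w_a$ has degree less than $k$ in each variable.

The first layer computes the powers $x_j^{ka_j}$. It also computes $O(k^d)$ powers of linear forms that span the polynomials of total degree at most $dk$ (compare [3, Theorem 3.2]). Each summand is then a product of $d+1$ affine functions of the first layer. By Lemma 2.1 with $g=1$, it needs $2^{d+1}$ neurons in the second layer.

Thus width $Ck^d$ and degree $k^2$ suffice. Take $k=\lfloor cW^{1/d}\rfloor$ and apply Bernstein's theorem. ∎

### 3.2. Lower bounds for an arbitrary architecture

An *architecture* is a fixed layered graph with $L$ hidden layers, $U$ hidden neurons and $P\ge1$ connections, including those to the affine output. An *$n$-network* on it has arbitrary real weights and biases. Each neuron has its own piecewise polynomial activation, of degree at most $n$ and with at most $n$ knots. At a knot the activation agrees with one of the adjacent pieces.

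This class contains PSENets, Kolmogorov sums and KANs with pure spline activations. In this subsection we put
$$\Lambda=L^2\log(Un).$$
For PSENets, all statements also hold with
$$\Lambda=U+L\log n.\tag{3}$$

The idea is as follows. Near a point, an activation affects the derivatives of order $O(r)$ through only $O(r)$ numbers, whatever its degree. The target has $r^d$ such derivatives. This is the count used by Hilbert and Ostrowski for exact analytic superpositions [7, 17]. We make it stable under errors in the maximum norm. We also apply it at many points at once, so that the weights are counted only once.

**Lemma 3.2.** *Let $v$ be an $n$-network, let $x_1,\dots,x_m\in\mathbb R^d$, and let $B$ be a closed cube of side $b$. There is a cube $B'\subset B$ of side at least $b\,m^{-2}e^{-C\Lambda}$ such that, on each $x_a+B'$, every neuron uses a single polynomial piece.*

*Proof.* The *pattern* of an input is the sign vector of all differences "preactivation minus knot". Once the pattern is fixed on the first $l-1$ layers, the differences in layer $l$ are at most $Un$ polynomials in $x$, of degree at most $n^L$. Applying Warren's theorem layer by layer gives at most $(CUn^{L+1})^{dL}$ patterns. A PSENet has one knot per neuron, so it also has at most $3^U$ patterns.

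Let $Z$ be the product of all the nonzero polynomials that arise from realized patterns. Then $\deg Z\le e^{C\Lambda}$. By induction over the layers, the pattern is constant on any connected set where $Z$ does not vanish.

The nonzero polynomial $\tilde Z(y)=\prod_aZ(x_a+y)$ has degree at most $\Delta=me^{C\Lambda}$. Choose $B'\subset B$ of side $b/(4d\Delta^2)$ containing a maximum point of $|\tilde Z|$ on $B$. By Markov's inequality, $|\tilde Z|$ is at least half of its maximum throughout $B'$. ∎

For a function that is smooth near $x$, write
$$J_xv=\big(\partial^\beta v(x)/\beta!\big)_{\beta\in\{0,\dots,r-1\}^d}.$$

**Lemma 3.3.** *For each architecture and each $r$ there is a polynomial map*
$$\Psi:\mathbb R^P\times\mathbb R^{dUr+1}\to\mathbb R^{r^d},\qquad\deg\Psi\le2dLr+1,$$
*with the following property. If $v$ has weights $w$ and every neuron uses a single polynomial piece near $x$, then $J_xv=\Psi(w,\theta)$ for some $\theta$.*

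*Proof.* Let $\theta$ consist of $v(x)$ and the Taylor coefficients of orders $1,\dots,dr$ of each piece in use, taken at the input that the neuron receives at $x$.

We claim that a Taylor coefficient of total order $1\le j\le dr$ of an output of layer $l$ is a universal polynomial in $(w,\theta)$ of degree at most $2lj$. This is clear for $l=0$. In layer $l$, the chain rule expresses the coefficient as a sum of products. Each product has one entry of $\theta$, some number $i\le j$ of weights, and $i$ coefficients from layer $l-1$ whose orders are positive and add up to $j$. Its degree is at most $1+i+2(l-1)j\le2lj$. The output layer adds one to the degree. ∎

**Lemma 3.4.** *Let $x_a=a/k$ for $a\in\{0,\dots,k-1\}^d$, and let $M=(kr)^d$. Let $H_y:\mathbb R^M\to\mathbb R^M$ send data $(z_a)_a$ to the monomial coefficients of the unique polynomial $p$, of degree less than $kr$ in each variable, with $J_{x_a+y}p=z_a$ for all $a$. The entries of $H_y$ are polynomials in $y$ of degree at most $dkr$, and*
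$$\|H_y\|_{\infty\to\infty}\le C^{kr}\qquad(y\in\Omega).$$

*Proof.* Measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative.

First take one variable and $y=0$. The Lagrange polynomial $\ell_a(x)=\prod_{b\ne a}(kx-b)/(a-b)$ has norm at most
$$\frac{(2k)^{k-1}}{a!\,(k-1-a)!}\le(4e)^k.$$
It also satisfies $|\ell_a|\ge2^{-k}$ on the complex disc $|x-a/k|\le1/(2k)$.

Let $q_a$ be the prescribed Taylor polynomial at $a/k$, with data bounded by one. The interpolant is $\sum_a\ell_a^r\,p_a$, where $p_a$ is the Taylor polynomial of $q_a/\ell_a^r$ at $a/k$ of degree less than $r$. Cauchy's estimates bound the Taylor coefficients of $p_a$ by $2^{kr+1}(2k)^r$. Hence the interpolant has norm at most $C^{kr}$.

Tensor products give the bound in $d$ variables. The substitution $x\mapsto x-y$ gives the dependence on $y$, and increases the norm by a factor of at most $2^{dkr}$. ∎

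**Theorem 3.2.** *For every architecture there is a polynomial $f\in\mathcal A$, independent of $n$, such that every $n$-network $v$ on it satisfies*
$$\|f-v\|\ge\exp\Big(-C\big(P^{1/d}+U^{1/(d-1)}\Lambda\big)\Big).$$

*Proof.* Choose
$$r=\big\lceil(8dU)^{1/(d-1)}\big\rceil,\qquad k=\big\lceil(4(P+d))^{1/d}/r\big\rceil.\tag{4}$$
With $M=(kr)^d$, we have
$$S:=d+P+k^d(dUr+1)\le M/2,\qquad kr\le r+CP^{1/d}.$$
Put
$$D=dkr+2dLr+1,\qquad K=\lceil4eDM\rceil+1,\qquad\lambda^{-1}=KM(1+\tau)^{dkr}.$$
Consider the polynomial map $\Phi:\mathbb R^S\to\mathbb R^M$, of degree at most $D$, given by
$$\Phi\big(y,w,(\theta_a)_a\big)=\lambda^{-1}H_y\big(\Psi(w,\theta_a)\big)_a.$$

*Choice of $f$.* Suppose every $z\in\{1,\dots,K\}^M$ had distance less than $\frac12$, in the maximum norm, from some value of $\Phi$. Then the polynomials $\Phi_\mu-j-\frac12$, for $1\le j<K$, would realize $K^M$ different sign vectors without zeros. Warren's theorem allows at most $(4eDMK)^{M/2}<K^M$.

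So some $z$ has distance at least $\frac12$ from the entire image of $\Phi$. Define
$$f(x)=\lambda\sum_{\mu\in\{0,\dots,kr-1\}^d}z_\mu x^\mu.$$
The choice of $\lambda$ ensures $f\in\mathcal A$. Nothing so far depends on $n$.

*The error.* Given $v$, apply Lemma 3.2 to the points $x_a=a/k$ and the cube $B=[0,1/k]^d$. We obtain a cube $B'$ with center $y$ and side $\delta\ge k^{-2d-1}e^{-C\Lambda}$. On each $x_a+B'\subset\Omega$, the difference $f-v$ is a polynomial of degree at most $N=\max\{n^L,kr\}$ in each variable.

By Lemma 3.3, the vector $\lambda^{-1}H_y(J_{x_a+y}v)_a$ is a value of $\Phi$. On the other hand, $\lambda^{-1}H_y(J_{x_a+y}f)_a=z$. Lemma 3.4 and Markov's inequality now give
$$\frac\lambda2\le C^{kr}\max_a\|J_{x_a+y}(f-v)\|_\infty\le C^{kr}\Big(\frac{2N^2}{\delta}\Big)^{dr}\|f-v\|.$$
We have $\log(1/\lambda)\le C(kr+\log L)$ and $\log(2N^2/\delta)\le C(\Lambda+\log k)$. Therefore
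$$\log\frac1{\|f-v\|}\le C(kr+r\Lambda)\le C\big(P^{1/d}+U^{1/(d-1)}\Lambda\big).\qquad∎$$

### 3.3. Optimal approximation rate in width and degree

**Theorem 3.3.** *There are constants $W_0,m_0$ with the following properties. For $L\ge2$, $W\ge W_0$ and $n\ge W^{2/(d-1)}$,*
$$c\big(W^{2/d}+W^{1/(d-1)}\log n\big)\le\log\frac1{E(V^n_{W,L})}\le C_L\big(W^{2/d}+W^{1/(d-1)}\log n\big),$$
*where $C_L$ also depends on $L$. For $m\ge m_0$ and $n\ge m^{2/(d-1)}$,*
$$n^{-Cm^{1/(d-1)}}\le E(\mathcal K^n_m)\le n^{-cm^{1/(d-1)}}.$$

*Proof.* The upper bounds on the errors follow from Theorem 3.1 and the inclusions $\mathcal K^n_{\lfloor W/d\rfloor}\subset V^n_{W,2}\subset V^n_{W,L}$.

For the lower bounds, apply Theorem 3.2 with $\Lambda=L^2\log(Un)$. For PSENet we have $U=WL$ and $P\le dW+LW^2$. For Kolmogorov sums we have $L=2$, $U=(d+1)m$ and $P=(2d+1)m$. In both cases the assumption on $n$ gives $\Lambda\le C_L\log n$. ∎

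**Remark 3.1.** These results settle several questions about the role of the degree.

1. **The restrictions on $d$ and $L$ are necessary.** For $d=1$, a single neuron converges exponentially in $n$. For $L=1$, the error does not tend to zero at fixed width, because sums of $W$ ridge functions are not dense [14].

2. **There is a long plateau.** Let $d\ge3$ and fix $L\ge2$. Raising the degree from $W^{2/(d-1)}$ to $\exp\big(W^{(d-2)/(d(d-1))}\big)$ changes the number of correct digits by only a bounded factor.

3. **A degree much larger than the width is suboptimal.** Let $d\ge3$ and fix $L\ge2$. The number of parameters is comparable to $\mathcal N=W(W+n)$. Since $W^{1/(d-1)}\log(2W)\le CW^{2/d}$, Theorem 3.2 gives, for all $W$ and $n$,
$$\log\frac1{E(V^n_{W,L})}\le C_L\,\mathcal N^{1/d}\,\frac{\log(2+n/W)}{(1+n/W)^{1/d}}.$$
By (2), the best order $\mathcal N^{1/d}$ is attained for large $W$ throughout the range $W^{2/d}\le n\le W$. It is lost whenever $n/W\to\infty$.

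4. **No fixed architecture adapts to every smoothness.** Take $r=s$ in Lemma 3.1, with Taylor polynomials of total degree less than $s$. Two hidden layers of width $d4^ds^{d-1}$ then approximate the unit ball of $C^s(\Omega)$ with error $O((n/\log n)^{-s/d})$. Conversely, this ball contains a nonzero multiple of the polynomial in Theorem 3.2. Hence, at fixed depth $L\ge2$, the least width that achieves the classical rate $n^{-s/d+o(1)}$ is $\Theta(s^{d-1})$.

### 3.4. Saturation for individual functions

The polynomial in Theorem 3.2 depends on the architecture. We now show that one function can be difficult for all architectures. We call $f$ *differentially algebraic* if a nonzero polynomial in $f$ and finitely many of its partial derivatives vanishes identically.

**Theorem 3.4.**

*(i) There is a residual subset of $\mathcal H$ whose members $f$ satisfy, for all $W$ and $L$,*
$$E(f,V^n_{W,L})\ge n^{-CL(WL)^{1/(d-1)}}\qquad\text{for all sufficiently large }n.$$

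*(ii) If $f\in\mathcal H$ is not differentially algebraic, then for all $W,L$ there is an $A<\infty$ such that $E(f,V^n_{W,L})\ge n^{-A}$ for all sufficiently large $n$.*

*Proof.* Fix $W$ and $L$, and take $k,r$ with $P+k^d(dUr+1)<(kr)^d$. The map $(w,(\theta_a)_a)\mapsto(\Psi(w,\theta_a))_a$ has more components than variables. Hence a nonzero polynomial $R$ vanishes on its image. Suppose that
$$R\big((J_{x_a+y}f)_a\big)\ne0\qquad\text{for some }y\in[0,1/k]^d.\tag{5}$$
Then, for $y$ in some cube $B\subset[0,1/k]^d$, these vectors have distance at least some $\gamma>0$ from $\{R=0\}$.

By Bernstein's theorem there are polynomials $f_n$, of degree at most $n$ in each variable, that converge exponentially to $f$ in $C^{dr}(\Omega)$. Given $v\in V^n_{W,L}$, apply Lemma 3.2 to $B$, using (3). The resulting cube has side $\delta\ge c'n^{-CL}$, where $c'>0$ is independent of $n$ and $v$. For large $n$, Lemma 3.3 and Markov's inequality give
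$$\gamma/2\le(2n^{2L}/\delta)^{dr}\|f_n-v\|.$$
It follows that $E(f,V^n_{W,L})\ge n^{-CLr}$ for large $n$.

For (i), choose $k,r$ as in (4). The map $f\mapsto(J_{x_a}f)_a$ is continuous, linear and onto. So (5) holds with $y=0$ on an open dense subset of $\mathcal H$. Intersect these sets over all $W$ and $L$.

For (ii), take $k=1$ and $r$ large. If (5) failed, $f$ would be differentially algebraic. ∎

**Remark 3.2.** Ostrowski [17] proved that $\sum_{j\ge1}x^jj^{-s}$ satisfies no algebraic partial differential equation in $(x,s)$. Thus no PSENet of fixed size converges faster than algebraically in its degree to
$$f(x_1,x_2)=\sum_{j\ge1}(x_1/2)^j\,j^{-x_2}\qquad\text{on }[0,1]^2.$$

## 4. Approximation properties of deep PSENet

Define the lower and upper orders of convergence by
$$\underline\rho(W,L)=\liminf_{n\to\infty}\frac{\log(1/E(V^n_{W,L}))}{\log n},\qquad\overline\rho(W,L)=\limsup_{n\to\infty}\frac{\log(1/E(V^n_{W,L}))}{\log n}.$$

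At bounded depth, order $\rho$ requires $\Theta(\rho^{d-1})$ neurons by Theorem 3.3. A deep network can avoid this cost by evaluating the local Taylor polynomial modulo many primes, with one table for each prime. This method of evaluation, including the preliminary reduction of the degree, is due to Kedlaya and Umans [9]. We combine it with a remainder tree [2], carried out on the unit circle so that every step is smooth.

Write $\mathbf e(u)=(\cos2\pi u,\sin2\pi u)$, and let $1\le K\le\sqrt n$. We allow three kinds of operations.

- **(a)** The map $u\mapsto\varphi(u)$ on an interval of length between $1$ and $\sqrt n$, where $\|\varphi^{(j)}\|_\infty=O_j(1)$ for every $j\ge0$.
- **(b)** The map $\mathbf e(u)\mapsto\varphi(u)$, where $\varphi$ is $1$-periodic and $\|\varphi^{(j)}\|_\infty=O_j(K^{j+1})$ for every $j\ge0$.
- **(c)** Products of two numbers, and affine maps with coefficients of size $n^{O(1)}$.

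In particular, two operations of type (b) give $\mathbf e(u)\mapsto\mathbf e(qu)$ for any integer $1\le q\le4K$.

**Lemma 4.1.** *Consider a computation on $\Omega$ consisting of a number of operations (a)–(c) that is independent of $n$. Each operation can be replaced by a bounded number of PSENet neurons of degree $n$, in at most two layers, so that the final uniform error is $O(n^{-A})$ for every $A$.*

*Proof.* Operations (c) are exact, since $4ab=(a+b)^2-(a-b)^2$. For (a), Jackson's theorem gives a polynomial of degree $n$ with error $O_j(n^{-j/2})$.

For (b), it gives a trigonometric polynomial of degree $n$ with error $O_j(K^{j+1}n^{-j})$. This has the form
$$p_1(\cos2\pi u)+\sin(2\pi u)\,p_2(\cos2\pi u),$$
where $p_1,p_2$ have degree at most $n$ and are bounded by $n^{O(1)}$ on $[-1,1]$.

All exact intermediate values have size $n^{O(1)}$. Markov's inequality and Taylor's formula show that each polynomial used has Lipschitz constant $n^{O(1)}$ within distance $n^{-2}$ of its interval. The assertion follows by induction over the operations. ∎

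**Theorem 4.1.** *For every $0<\eta<1$ there are $W_\eta$ and $c_\eta>0$ such that, for $W\ge W_\eta$ and $L\ge2$,*
$$c_\eta\max\big\{L^{1-\eta},(WL)^{1/(d-1)}\big\}\le\underline\rho(W,L)\le\overline\rho(W,L)\le CL(WL)^{1/(d-1)}.$$
*The last inequality holds for all $W,L\ge1$.*

*Proof.* The last inequality is Theorem 3.2 with (3).

Next, let $d+1$ neurons in each layer carry $x$ and a running sum. The remaining neurons evaluate $\lfloor(W-d-1)/d\rfloor$ terms of a Kolmogorov sum in each pair of layers. Then (1) gives $\underline\rho\ge c(WL)^{1/(d-1)}$.

It remains to prove $\underline\rho\ge c_\eta L^{1-\eta}$. Fix an integer $t$ with $(1+1/t)^{-2}\ge1-\eta$. For an integer $D\ge2$, put
$$r=D^t,\qquad m=d(t+1),\qquad R=r(mD+1),\qquad K=\lfloor n^{1/(3m)}\rfloor.$$
We let $n\to\infty$ with $D$ fixed. The constants in $O(\cdot)$ may depend on $D$ and $t$, but not on $n$ or on $f\in\mathcal A$.

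*Step 1: reduction to integers.* Let $y(x)\in\mathbb R^m$ have the components $Kx_j$ for $1\le j\le d$, followed by the vector
$$y'=\big(K^rx_j^{D^l}\big)_{1\le j\le d,\ 0\le l<t}.$$
Let $Y=(i,Y')\in\mathbb Z^m$ satisfy $\|Y-y(x)\|_\infty\le1$. Then $i\in\{-1,\dots,K+1\}^d$.

The Taylor polynomial of $f$ at $i/K$ of total degree less than $r$ approximates $f(x)$ within $O(K^{-r})$. Its monomial coefficients are $O(1)$. After writing the exponents in base $D$, it becomes
$$\sum_{\gamma\in\{0,\dots,D-1\}^{dt}}c_{i,\gamma}\,(y'/K^r)^\gamma.$$
Consequently the integer
$$F(Y)=\sum_\gamma\lfloor K^rc_{i,\gamma}\rfloor\,K^{r(mD-|\gamma|)}\,(Y')^\gamma$$
satisfies, for large $n$,
$$K^{-R}F(Y)=f(x)+O(K^{-r}),\qquad|F(Y)|\le2K^R.\tag{6}$$

*Step 2: tables.* For large $n$, choose $J=R+2$ distinct primes in $(2K,4K)$. Their product $Q$ is at least $8K^R$.

For each of these primes $q$, the residue $Y\bmod q$ determines $i$, and therefore determines $F(Y)\bmod q$. By the Chinese remainder theorem there are tables $a_q:(\mathbb Z/q\mathbb Z)^m\to[0,1)$ with
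$$\sum_qa_q(Y\bmod q)\equiv F(Y)/Q\pmod1,\qquad|F(Y)/Q|\le\tfrac14.\tag{7}$$

*Step 3: rounding.* Fix smooth $1$-periodic functions $\chi_0,\chi_1\ge0$ with sum one, where $\chi_0$ vanishes near $\frac12+\mathbb Z$ and $\chi_1$ vanishes near $\mathbb Z$. Fix smooth $1$-periodic functions $\phi_0,\phi_1$, bounded by one, such that $u-\phi_e(u)\in\mathbb Z$ on the support of $\chi_e$. We also require $\phi_0(u)=u$ for $|u|\le\frac14$.

Compute $y$ and $\mathbf e(y_\mu/K^r)$ by (a) and (c). Multiplying the angle by $K$ a total of $r$ times gives $\mathbf e(y_\mu)$. Then (b) gives all the values $\chi_e(y_\mu)$ and $\phi_e(y_\mu)$.

We now run one branch for each $e\in\{0,1\}^m$, with
$$Y_\mu=y_\mu-\phi_{e_\mu}(y_\mu),\qquad\omega_e=\prod_\mu\chi_{e_\mu}(y_\mu).$$
The weights $\omega_e$ are nonnegative and sum to one. If $\omega_e>0$, then $Y$ is an integer vector as in Step 1. In every branch $|Y_\mu|\le Q$, so (a) gives $\mathbf e(Y_\mu/Q)$.

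*Step 4: residues.* Arrange the primes as the leaves of a tree of height $t$, with at most $b=\lceil J^{1/t}\rceil$ children per node. For a node $\nu$, let $Q_\nu$ be the product of the primes below it.

Traverse the tree depth first, keeping the values $\mathbf e(Y_\mu/Q_\nu)$ only for the nodes on the current path. To enter a child, multiply the angles successively by the primes that lie below the parent but not below the child. For each $\mu$, this takes at most $bJ$ multiplications per level.

At the leaf $q$, apply (b) with a smooth periodic function $\psi_q:\mathbb R\to[0,q]$ such that $\psi_q(j/q)=j$ for $0\le j<q$. Form the index
$$\sum_{\mu=1}^mq^{\mu-1}\psi_q(Y_\mu/q)\in[0,2q^m]\subset[0,\sqrt n].$$
Then apply (a) with a smooth $[0,1]$-valued function that takes the values of the table $a_q$ at the integer indices. Both functions can be taken as sums of bumps with disjoint supports, so they obey the required derivative bounds. Add the result to an accumulator $\Sigma_e\in[0,J]$. All these operations stay within their domains even when $Y$ is not an integer vector.

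*Step 5: output and size.* The output is
$$QK^{-R}\sum_e\omega_e\,\phi_0(\Sigma_e).$$
Whenever $\omega_e>0$, (7) gives $\phi_0(\Sigma_e)=F(Y)/Q$. By (6), the output is $f(x)+O(K^{-r})$ uniformly on $\Omega$.

The number of values stored at any time depends only on $d$ and $t$. By Lemma 4.1, a PSENet of width $W_\eta$ and depth at most
$$C_\eta(r+tbJ)\le C'_\eta\,r^{(1+1/t)^2}$$
therefore has error $O(n^{-r/(3m)})$.

Given a large $L$, choose the largest $D$ for which this depth bound is at most $L$. Consecutive values of $r=D^t$ have ratio at most $2^t$, so $r\ge c_\eta L^{1-\eta}$. The finitely many remaining depths are covered by the first lower bound, after decreasing $c_\eta$. ∎

**Remark 4.1.** In every dimension, order $\rho$ can be reached with $O(\rho^{1+\eta})$ neurons, where the constant depends on $d$, $\tau$ and $\eta$. Since $L\le U$, Theorem 3.2 with (3) shows that any PSENet needs at least $c\rho^{1-1/d}$ neurons. We have not closed this gap. For $d\ge3$, however, the bounds already separate deep networks from all networks of bounded depth, which need $\Theta(\rho^{d-1})$ neurons.

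## 5. Conclusion

We have determined the joint approximation rate of PSENet in width and degree on analytic functions, for every fixed depth $L\ge2$ and $n\ge W^{2/(d-1)}$. In two or more variables, the degree cannot replace the size of the network. It acts like a mesh size, while the width and depth set the order of convergence. The same lower bound applies to spline activations with free knots. Width raises the order like $W^{1/(d-1)}$, and depth raises it at least almost linearly.

The exact exponent of the depth remains open. Our lower bounds allow arbitrary weights, but our constructions use large ones, so the corresponding rates under weight constraints and under training also remain to be studied.
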